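# Locality from a Cold Start: The Information Complexity of Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a network's data does one edge need in order to compute its own optimal flow? We answer this question for convex min-cost flow when the graph is known, the costs are private, and no previous solution is available. Fix any condition number $Q>1$. On the worst $n$-vertex network, the number of costs that an edge must read to reach accuracy $\varepsilon$ is $(\log n)^{\Theta(\log(1/\varepsilon))}$, for all $\varepsilon$ between $\exp(-(\log n)^{0.99})$ and a constant. The upper bound holds on every graph, with no assumption on expansion or degrees. The lower bound holds for adaptive randomized algorithms on planar graphs of maximum degree three. For an arbitrary constraint matrix, we bound the information needed from above and below in terms of one Dobrushin-type norm of the matrix of correlations. We also show that every network has a communication graph of polylogarithmic degree on which the problem is solved to a given accuracy in a number of rounds independent of $n$.

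## 1 Introduction

In many network optimization problems the graph is fixed, while the costs change and are known only where they arise. It is then natural to ask how many of these costs one component of the solution depends on, at a given accuracy. Rebeschini and Tatikonda [15] asked for an answer that reflects the structure of the problem and not the analysis of a particular algorithm. They interpreted sensitivities of the optimal point as correlations, proved that these decay exponentially for min-cost flow on expanders, and proposed localized algorithms for a *warm start*, where a known optimum is updated after a local perturbation. They left open more general settings and the *cold start*, where no nearby optimum is known.

Later work extended exponential decay to linearly constrained convex problems [3] and to graph-structured nonlinear programs [18], and [3] used it to compute single components locally. Sublinear algorithms for one coordinate of a Laplacian system are given in [2]. These results are effective when the constraints are well conditioned, which for flows means that the graph has a spectral gap. When the graph must itself be explored and has no gap, even the effective resistance of an edge can require linearly many queries [5]. For the cold start on a general network, we know of no earlier bound that improves on reading all the costs.

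We study the question with a public graph and private costs. The model combines local computation algorithms [16] with the fixed underlying structure of massively parametrized testing [14]. Our main result is that, for a fixed condition number, the worst-case number of costs read per edge is
$$(\log n)^{\Theta(\log(1/\varepsilon))}.$$
At any fixed accuracy, polylogarithmic information therefore suffices on every network. On the other hand, no bound independent of $n$ is possible, and neither is a bound polynomial in $\log n$ and $1/\varepsilon$.

The paper has four parts, with proofs in the appendices.

**1) Information and correlation.** In Section 2 we define the information complexity of a constraint matrix and a norm $\Lambda_\varepsilon$ of its correlations. Theorem 1 bounds the first in terms of the second, in both directions. In particular, if quadratic costs can be handled with an amount of information independent of the dimension, then so can all well-conditioned convex costs.

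**2) Sampled algorithms and bias-variance.** In Section 3 we give the algorithm. It samples correlations at random instead of truncating them at some distance. It combines the Peaceman–Rachford iteration [13, 9], importance sampling by a Perron vector (used in [19] to simulate quantum circuits), and multilevel variance reduction [8, 6].

**3) Locality in every network.** In Section 4 we turn to flows. The key input is the localization theorem for electrical flows of Schild, Rao and Srivastava [17], sharpened by Gurel-Gurevich, Nachmias and Sachdeva [11]. We state the main result, Theorem 4, and derive a version for linear costs with capacities. We then construct the communication graph.

**4) A matching lower bound.** In Section 5 we build networks in which it is hard to tell whether two components have been combined in series or in parallel. With suitable nonlinear costs this question can be nested inside itself. Each level divides the signal by a constant and multiplies the information needed by a power of $\log n$.

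**Notation.** We write $\|x\|$ for the $\ell_2$-norm of a vector, $\|x\|_K$ for the norm of its restriction to $K$, and $\|M\|$ for the operator norm. The matrix $|M|$ has entries $|M_{ij}|$, and $\|M\|_{\rm abs}:=\|\,|M|\,\|$. The pseudoinverse is $M^+$. A *network* is a connected simple graph with $n\ge2$ vertices and $m$ arbitrarily oriented edges. The letter $C$ denotes universal constants.

## 2 Information and correlation

### 2.1 The model

Let $A$ be a real matrix whose columns are indexed by a set $\mathcal V$ of $m$ variables. Let $0<\alpha\le\beta$ and $Q:=\beta/\alpha$. These objects are public. Variable $i$ holds *private data* $(f_i,x_i^0)$, where $x_i^0\in\mathbb R$ and $f_i:\mathbb R\to\mathbb R$ is differentiable with
$$\alpha\le \frac{f_i'(s)-f_i'(t)}{s-t}\le\beta\qquad(s\ne t).$$
Let $x^\star$ be the solution of
$$\text{minimize } f(x):=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{subject to } Ax=b,\qquad b:=Ax^0. \tag{1}$$
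Thus $x^0$ is an arbitrary feasible starting point. Errors are measured against
$$R:=\|\nabla f(x^0)\|/\alpha,$$
the usual a priori bound on $\|x^0-x^\star\|$.

**Definition 1 (Information complexity).** A *$T$-probe algorithm* assigns to each $i\in\mathcal V$ a randomized procedure that reads the data of at most $T$ variables, possibly chosen adaptively, and outputs a number $\hat x_i$. It has *accuracy* $\varepsilon$ if $\mathbf E\|\hat x-x^\star\|^2\le\varepsilon^2R^2$ for all private data. We denote by $T(A,Q,\varepsilon)$ the least $T$ for which such an algorithm exists.

**Remark 1 (Role of the assumptions).**

(i) If $b$ is public, one can take $x^0=A^+b$. If also $f_i'(0)=0$ for all $i$, as in a resistive network, then $R\le Q\|x^0\|\le Q\|x^\star\|$, and the guarantee is a relative error bound.

(ii) With private demands and no feasible point, linearly many probes can be necessary. On a path, put a unit source at a random place in the first quarter and a unit sink at a random place in the last quarter, or the reverse. A middle edge must find one of them to learn the sign of its flow.

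(iii) Probes must be allowed to reach distant edges. On a directed cycle with $x^0=0$ and $f_e(x)=(x-\xi_e)^2/2$, every $x_e^\star$ equals the average of $\xi$. If $\xi$ is the indicator of half of the cycle, a constant fraction of the edges see only zeros within distance $n/10$.

### 2.2 A structural characterization

Let $P:=I-A^T(AA^T)^+A$ be the orthogonal projection onto $\operatorname{Ker}(A)$. For $x^0=0$ and $f_i(x)=\alpha(x-\xi_i)^2/2$ we have $x^\star=P\xi$. Hence $P_{ij}=\partial x_i^\star/\partial\xi_j$ is a correlation in the sense of [15]. Define
$$\Lambda_\varepsilon(A):=\min\{\|M\|_{\rm abs}:\ \|M-P\|\le\varepsilon\}.$$
Spectral norms of matrices of absolute influences play a similar role in Dobrushin-type conditions for spin systems [12].

**Theorem 1 (Information versus correlation).** *Let $A$ be any matrix, $Q\ge1$ and $\varepsilon\in(0,1)$. With $\delta:=\varepsilon/(8\sqrt Q)$,*
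$$\tfrac14\Lambda_\varepsilon(A)^2\ \le\ T(A,Q,\varepsilon)\ \le\ \Big(30\sqrt Q\,\big(1+2\Lambda_\delta(A)\big)^2\Big)^{\lceil4\sqrt Q\ln(2/\varepsilon)\rceil}.$$
*The upper bound is attained with probes that do not depend on the data.*

Call a family of matrices *scale-free at $Q$* if $T(A,Q,\varepsilon)$ is bounded over the family for each $\varepsilon\in(0,1)$. The following is immediate.

**Corollary 1 (Scale-free families).** *A family is scale-free at some $Q\ge1$ if and only if it is scale-free at every $Q\ge1$. This happens if and only if $\Lambda_\varepsilon$ is bounded over the family for each $\varepsilon>0$.*

**Proposition 1 (Examples).**

(a) *For the incidence matrix of a cycle, $\Lambda_0=1$.*

(b) *For the incidence matrix of a network whose normalized Laplacian has spectral gap $\lambda$, we have $\Lambda_\varepsilon\le1+\lceil2\lambda^{-1}\ln(1/\varepsilon)\rceil$.*

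(c) *If $A=(O,-I)$, where $O$ is a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$, then $\Lambda_\varepsilon\ge(\frac12-\varepsilon)\sqrt k$.*

So expanders of any degree are scale-free. Cycles are scale-free too, although they are the example of long-range dependence in [15]. By (c), a general constraint matrix can require $\Omega(m)$ probes even when it is perfectly conditioned. The lower bound in Theorem 1 and Proposition 1 are proved in Appendix A.

## 3 Sampled algorithms and bias-variance

Each variable can shift its argument by $x_i^0$ and divide its cost by $\sqrt{\alpha\beta}$, which leaves $R$ unchanged. We therefore assume here that $x^0=0$, $\alpha=Q^{-1/2}$ and $\beta=Q^{1/2}$. Define
$$g:=\nabla f,\qquad J:=(I+g)^{-1},\qquad\sigma:=2J-I,\qquad S:=2P-I,\qquad\gamma:=\frac{\sqrt Q-1}{\sqrt Q+1}.$$
The maps $J$ and $\sigma$ act coordinatewise, and their $i$-th components depend only on the data of $i$. Note that $\|S\|=1$ and $1-\gamma\ge Q^{-1/2}$.

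**Lemma 1 (Fixed point).** *The map $J$ is $1$-Lipschitz and $\sigma$ is $\gamma$-Lipschitz. If $\|M\|\le1$, the equation $z=M\sigma(z)$ has a unique solution $z_M$, and $\|z_M\|$, $\|\sigma(z_M)\|$ and $\|\sigma(0)\|$ are at most $R$. Moreover, $x^\star=J(z_S)$.*

The iteration $z\mapsto S\sigma(z)$ converges at a rate independent of $A$, but $S$ is dense. We replace it by sparse random matrices.

**Lemma 2 (Sampling).** *Let $M$ be symmetric with $\|M\|_{\rm abs}\le\Lambda$, where $\Lambda\ge1$. For each integer $N\ge1$ there is a random matrix $\hat M$ with at most $N$ nonzero entries per row such that $\mathbf E\hat M=M$ and*
$$\mathbf E\|(\hat M-M)y\|^2\le\frac{\Lambda^2}{N}\|y\|^2\quad\text{for every }y.$$

**Definition 2 (Sampled algorithm).** For $0\le s\le t$, let $\hat M_{t,s}$ be independent matrices as in Lemma 2, with $N4^{t-s}$ in place of $N$. Set $z^0:=0$ and
$$z^{t+1}:=\sum_{s=0}^t\hat M_{t,s}\,y^s,\qquad y^0:=\sigma(z^0),\qquad y^s:=\sigma(z^s)-\sigma(z^{s-1})\quad(s\ge1).$$
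The output after $t$ steps is $J(z^t)$.

Early increments are large but cheap to evaluate, so they receive many samples. Late increments are expensive but small, so they receive few. Following the terminology of [15], we split the error $x^\star-J(z^t)$ into
$$\operatorname{Bias}(M):=x^\star-J(z_M),\qquad\operatorname{Var}(M,t):=J(z_M)-J(z^t).$$

**Theorem 2 (Error of the sampled algorithm).** *Let $M$ be symmetric with $\|M\|\le1$ and $\|M\|_{\rm abs}\le\Lambda$, where $\Lambda\ge1$. Take $N:=\lceil24\sqrt Q\Lambda^2\rceil$. Then*
$$\|\operatorname{Bias}(M)\|\le\sqrt Q\,\|M-S\|\,R,\qquad\big(\mathbf E\|\operatorname{Var}(M,t)\|^2\big)^{1/2}\le e^{-t/(4\sqrt Q)}R.$$
*Each coordinate of $J(z^t)$ is determined by the data of at most $(N+5)^t$ variables, chosen independently of the data.*

Moving $M$ away from $S$ introduces bias but can reduce the number of samples needed. This trade-off gives the upper bound in Theorem 1. Proofs are in Appendix B.

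## 4 Locality in every network

### 4.1 The information complexity of min-cost flow

Now let $A$ be the vertex-edge incidence matrix of a network, so that (1) is the convex min-cost flow problem. We use the following result.

**Theorem 3 (Localization of electrical flows [11]; see also [10, Lemma 3]).** *For every network and every positive diagonal matrix $W$,*
$$\|W^{1/2}A^T(AWA^T)^+AW^{1/2}\|_{\rm abs}\le2\ln n.$$

The earlier bound $O(\log^2n)$ of [17, Theorem 1.5] would suffice for everything below, with larger powers of $\ln n$.

Let $T_n(Q,\varepsilon)$ be the maximum of $T(A,Q,\varepsilon)$ over networks with at most $n$ vertices.

**Theorem 4 (Information complexity of network flow).** *For all $Q\ge1$ and $\varepsilon\in(0,1)$,*
$$T_n(Q,\varepsilon)\le\Big(30\sqrt Q\,(3+4\ln n)^2\Big)^{\lceil4\sqrt Q\ln(2/\varepsilon)\rceil}.\tag{2}$$
*For every $Q>1$ there are $c,\varepsilon_0>0$ such that, for all $n\ge2$ and $\varepsilon\le\varepsilon_0$,*
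$$T_n(Q,\varepsilon)\ge\Big(\frac{c\ln n}{\ln(1/\varepsilon)}\Big)^{c\ln(1/\varepsilon)},\tag{3}$$
*even among planar networks of maximum degree three. Consequently, for fixed $Q>1$ and $\theta\in(0,1)$ and for large $n$,*
$$T_n(Q,\varepsilon)=(\ln n)^{\Theta(\ln(1/\varepsilon))}\quad\text{uniformly over}\quad e^{-(\ln n)^\theta}\le\varepsilon\le\varepsilon_0.$$

Bound (2) follows from Theorem 1, since Theorem 3 gives $\Lambda_\delta(A)\le\|P\|_{\rm abs}\le1+2\ln n$. One can simply run the sampled algorithm with $M=S$. The preprocessing then consists of a pseudoinverse and a Perron vector, and depends on the graph alone. Bound (3) is the subject of Section 5.

**Remark 2 (Weights).** Suppose that the curvature of $f_e$ lies in $[\alpha r_e,\beta r_e]$ for arbitrary public $r_e>0$. Substituting $y_e=\sqrt{r_e}\,x_e$ and using Theorem 3 with $W=\operatorname{diag}(r)^{-1}$ gives (2) in the variables $y$. Only the uncertainty in each curvature matters, and not its variation across edges.

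By regularization, the upper bound also reaches the classical linear problem.

**Corollary 2 (Linear costs and capacities).** *Let $b$ be public, and let edge $e$ hold $c_e\in[-1,1]$ and an interval $[l_e,u_e]\subseteq[-1,1]$. Assume that the problem $\min\{c^Tx:Ax=b,\ l\le x\le u\}$ is feasible, with value $\mathrm{OPT}$. For $\varepsilon\le1/2$, using $(C\varepsilon^{-1}\ln n)^{C\varepsilon^{-2}\ln(1/\varepsilon)}$ probes each, the edges can output $\hat x$ with $l\le\hat x\le u$ and*
$$\mathbf E\,c^T\hat x\le\mathrm{OPT}+\varepsilon m,\qquad\mathbf E\min_{x:Ax=b}\|\hat x-x\|^2\le\varepsilon^2m.$$

The last bound controls the distance to an exactly conserved flow. Without a spectral gap, this is much stronger than a bound on the residual $A\hat x-b$.

### 4.2 A communication graph and decay of correlation

If some edges are given several computation nodes, the random choices can be made once and then serve for all data.

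**Theorem 5 (Communication graph).** *For every network and $\delta\in(0,1)$ there is a graph $H$ with at most $5m$ nodes and maximum degree at most $C\delta^{-2}\ln^3n$, whose nodes are partitioned into nonempty sets $H_e$, one for each edge $e$, with the following property.*

*There is a deterministic algorithm in which each node of $H_e$ starts with the data of $e$ and sends one real number to its neighbors in each round. For all private data, its estimates after $t$ rounds satisfy*
$$\Big(\sum_e\frac1{|H_e|}\sum_{i\in H_e}(\hat x_i^t-x_e^\star)^2\Big)^{1/2}\le\big(\gamma^t+2\delta\sqrt Q\big)R.$$

With $\delta=\varepsilon/(4\sqrt Q)$, accuracy $\varepsilon$ takes $O(\sqrt Q\ln(2/\varepsilon))$ rounds on any network. Conversely, $t$ rounds on a graph of degree $\Delta$ give a $(\Delta+1)^t$-probe algorithm, in which each edge simulates a random one of its nodes. By Theorem 4, for fixed $Q>1$ and small $\varepsilon$, a number of rounds independent of $n$ forces degree $(\ln n)^{\Omega(1)}$ in the worst case.

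Distances in $H$ also yield a decay of correlation for finite perturbations, at every location and up to an additive error. Write $x^\star(b)$ for the optimal flow with demand $b$.

**Corollary 3 (Decay of correlation).** *Let $q$ be supported on a set of edges $Z$. Let $Z'$ be a set of edges whose nodes are all at distance more than $t$ in $H$ from the nodes of $Z$. For all admissible costs and all $b\in\operatorname{Im}(A)$,*
$$\|x^\star(b+Aq)-x^\star(b)\|_{Z'}\le Q\big(\gamma^t+2\delta\sqrt Q\big)\|q\|.$$

Proofs are in Appendix C.

## 5 Lower bound: series versus parallel

Consider the complete binary tree of depth $2k$. Call an internal node *parallel* if its depth is even and *series* if its depth is odd. Regard each leaf as an edge, and let each internal node join the two-terminal networks of its children in the manner that its name indicates. The result is the diamond graph $D_k$, with $4^k$ edges oriented from source to sink.

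A labeling of the tree by points of $\mathbb R^2$ is *balanced* if:

- each internal label is the midpoint of the labels of its children;
- the children of a series node have the same first coordinate;
- the children of a parallel node have the same second coordinate.

Such labelings are zigzag martingales in the sense of Burkholder [4]. Here they express Kirchhoff's laws.

**Lemma 3 (Balanced labelings).** *Let a balanced labeling have root label $(i,v)$. The first coordinates of the leaves form a source-to-sink flow on $D_k$ of value $2^ki$. The second coordinates are the drops of a potential whose total drop from source to sink is $2^kv$.*

Next take a tree of depth $2h$. A *signing* gives each non-root node a sign, with opposite signs on siblings. Along the path to a leaf $\omega$, let $a(\omega)\in\{\pm1\}^h$ list the signs at odd depths, and let $b(\omega)\in\{\pm1\}^h$ list those at even depths. Given an odd function $\phi:\{\pm1\}^h\to\{\pm1\}$, define a partial Boolean function of the leaf values $w$ by
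$$F(w):=\begin{cases}+1&\text{if }w=\phi\circ a\text{ for some signing},\\-1&\text{if }w=\phi\circ b\text{ for some signing}.\end{cases}$$

Let $\bar w(u)$ be the average of $w$ over the leaves below $u$. In both cases $\bar w$ vanishes at the root. In the first case $\bar w$ agrees on the two children of every series node, and in the second on the two children of every parallel node. The cases are exclusive, since together they would force $\bar w\equiv0$.

Let $\mathsf C_\eta$ denote randomized query complexity with error probability $\eta$.

**Lemma 4 (The two cases are hard to distinguish).** *For every odd $h\ge10^5$ there is an odd $\phi$ for which $\mathsf C_{1/3}(F)\ge h^{1/5}/10$.*

Let $F_d$ be the $d$-fold composition of $F$, defined on the leaves of the tree of depth $2hd$. A valid input gives a value in $\{\pm1\}$ to every node of depth $2hj$, for $0\le j\le d$. For $j<d$ this value is $F$ applied to the values $2h$ levels below.

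**Lemma 5 (Two costs compute $F_d$).** *Let $Q>1$ and $K:=4/\gamma$. There are functions $g^+,g^-:\mathbb R\to\mathbb R$, with difference quotients in $[Q^{-1/2},Q^{1/2}]$ and $|g^\pm(0)|\le4\sqrt QK^d$, such that every valid input $w$ of $F_d$ admits a balanced labeling with these properties:*

- *the root label is $F_d(w)\cdot(1,-1)$;*
- *each leaf $\omega$ has a label $(x_\omega,g^{w(\omega)}(x_\omega))$ with $|x_\omega|\le2K^d$.*

A network with these two marginal costs therefore evaluates $F_d$, with a signal of relative size about $K^{-d}$. Accuracy $\varepsilon$ allows $d$ of order $\ln(1/\varepsilon)$, and size $n$ allows $h$ of order $(\ln n)/d$. The composition theorem of Gavinsky, Lee, Santha and Sanyal [7] then gives (3). Proofs are in Appendix D.

## 6 Conclusions

At a fixed condition number and accuracy, the information needed for separable convex optimization from a cold start is governed by the norms $\Lambda_\varepsilon$ of the correlations. For network flows it is polylogarithmic on every graph, and in the worst case the exponent is of order $\log(1/\varepsilon)$.

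Two quantitative questions remain. We have not shown that the factor $\sqrt Q$ in the exponent of (2) is necessary, so Corollary 2 may be far from optimal in $\varepsilon$. Also, (2) and (3) can differ by more than a constant factor in the exponent when $\ln(1/\varepsilon)=(\ln n)^{1-o(1)}$.

## Appendix A. Information and correlation

**Proof of the lower bound in Theorem 1.** Take a $T$-probe algorithm of accuracy $\varepsilon$. Apply it to $x^0=0$ and $f_i(x)=\alpha(x-\xi_i)^2/2$, so that $x^\star=P\xi$ and $R=\|\xi\|$. Let $\mathcal B$ be the set of matrices with at most $T$ nonzero entries per row, and write $X_B:=(B-P)^T(B-P)$.

We first use the classical fact that adaptivity does not help under a Gaussian prior [20]. Let $\xi\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and fix the internal randomness of the procedure for $i$. Each probed index is a function of the earlier answers. By induction on the number of probes, given a transcript with index set $Y$, the law of $\xi$ is the Gaussian conditioned on $\xi_Y$. The conditional mean square error is thus at least the conditional variance of $(P\xi)_i$. This variance equals the minimum of $\mathbf E((P\xi)_i-a^T\xi)^2$ over vectors $a$ supported on $Y$. Choosing the best $Y$ and $a$ for each row, we find $B\in\mathcal B$ with
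$$\operatorname{tr}(\Sigma X_B)\le\mathbf E\|\hat x-P\xi\|^2\le\varepsilon^2\operatorname{tr}\Sigma.\tag{4}$$

Fix $\varepsilon'>\varepsilon$. We claim that the convex hull of $\{X_B:B\in\mathcal B\}$ meets the open convex set $\{X:X\prec\varepsilon'^2I\}$ of symmetric matrices. Otherwise there is a nonzero symmetric $\Sigma$ with $\operatorname{tr}(\Sigma X)\le\operatorname{tr}(\Sigma X_B)$ for all such $X$ and all $B\in\mathcal B$. Taking $X=-suu^T$ with $s\to\infty$ gives $\Sigma\succeq0$. Letting $X\to\varepsilon'^2I$ gives $\operatorname{tr}(\Sigma X_B)\ge\varepsilon'^2\operatorname{tr}\Sigma$ for all $B$. Since $X_B\succeq0$, this contradicts (4) for $\Sigma+\eta I$ with small $\eta>0$.

Hence there is a random $B\in\mathcal B$, taking finitely many values, with $\mathbf E\|(B-P)y\|^2\le\varepsilon'^2\|y\|^2$ for all $y$. In particular $\mathbf E\sum_iB_{ij}^2\le(1+\varepsilon')^2$ for each $j$. Put $M:=\mathbf EB$. Then $\|M-P\|\le\varepsilon'$. By Jensen's inequality, and Cauchy–Schwarz in each row,
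$$\big\||M|y\big\|^2\le\mathbf E\big\||B||y|\big\|^2\le T\sum_jy_j^2\,\mathbf E\sum_iB_{ij}^2\le T(1+\varepsilon')^2\|y\|^2.$$
Letting $\varepsilon'\downarrow\varepsilon$ and passing to a convergent subsequence of the matrices $M$ gives $\Lambda_\varepsilon\le2\sqrt T$. ∎

**Proof of Proposition 1.** (a) Every entry of $|P|$ equals $1/n$.

(b) Let $D$ be the degree matrix and $B:=D^{-1/2}A$. The nonzero eigenvalues of $B^TB$ lie in $[\lambda,2]$. So $M:=(I-B^TB/2)^k$ satisfies $\|M-P\|\le\varepsilon$ for $k=\lceil2\lambda^{-1}\ln(1/\varepsilon)\rceil$. Also,
$$M=I-\tfrac12B^T\sum_{j<k}(I-BB^T/2)^jB.$$
The matrix $I-BB^T/2$ has nonnegative entries and norm at most one, and $\|B\|_{\rm abs}^2\le2$. Thus $\|M\|_{\rm abs}\le1+k$.

(c) The lower left block of $P$ is $O/2$. If $\|M-P\|\le\varepsilon$ and $M'$ is the same block of $M$, then
$$(\tfrac12-\varepsilon)k\le\operatorname{tr}(O^TM')\le k^{-1/2}\sum_{i,j}|M'_{ij}|\le\sqrt k\,\|M\|_{\rm abs}.\qquad∎$$

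## Appendix B. Sampled algorithm

**Proof of Lemma 1.** If $z=x+g(x)$, then $J(z)=x$ and $\sigma(z)=x-g(x)$. A difference quotient $\kappa\in[Q^{-1/2},Q^{1/2}]$ of $g_i$ gives the difference quotients $1/(1+\kappa)$ for $J_i$ and $(1-\kappa)/(1+\kappa)$ for $\sigma_i$. This proves the Lipschitz bounds. The map $M\sigma$ is therefore a contraction, and $z_M$ exists and is unique.

We have $\sigma(g(0))=-g(0)$ and $R=\sqrt Q\|g(0)\|$. Hence $\|\sigma(0)\|\le(1+\gamma)\|g(0)\|=(1-\gamma)R$. The inequalities
$$\|z_M\|\le\|\sigma(z_M)\|\le(1-\gamma)R+\gamma\|z_M\|$$
give the remaining bounds.

Finally, optimality means that $Px^\star=x^\star$ and $Pg(x^\star)=0$. Thus $S(x^\star-g(x^\star))=x^\star+g(x^\star)$, which shows that $z_S=x^\star+g(x^\star)$. ∎

**Proof of Lemma 2.** The Perron–Frobenius theorem, applied to each irreducible block of the symmetric matrix $|M|$, gives a strictly positive vector $v$ with $|M|v\le\Lambda v$. In row $i$, choose the index $j$ with probability $p_{ij}:=|M_{ij}|v_j/(\Lambda v_i)$, and choose no index with the remaining probability. Put $M_{ij}/p_{ij}$ in the chosen position and zero elsewhere. The resulting matrix $B$ has mean $M$, and
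$$\mathbf E\|By\|^2=\Lambda\sum_j\frac{y_j^2}{v_j}\sum_i|M_{ij}|v_i\le\Lambda^2\|y\|^2.$$
Let $\hat M$ be the average of $N$ independent copies of $B$. ∎

**Proof of Theorem 2.**

*Bias term.* We have $\|z_M-z_S\|\le\gamma\|z_M-z_S\|+\|M-S\|\,\|\sigma(z_S)\|$. The bound follows from Lemma 1 and $1-\gamma\ge Q^{-1/2}$.

*Variance term.* Let $e_t^2:=\mathbf E\|z^t-z_M\|^2$ and $\rho^2:=(1+\gamma^2)/2\ge1/2$. We show by induction that $e_t\le\rho^tR$. The case $t=0$ is in Lemma 1.

Assume the bound up to time $t$. For $1\le s\le t$,
$$\mathbf E\|y^s\|^2\le(e_s+e_{s-1})^2\le6\rho^{2s}R^2,$$
and the final bound also holds for $s=0$. The matrices $\hat M_{t,0},\dots,\hat M_{t,t}$ are independent of each other and of $z^0,\dots,z^t$. Given these iterates, the mean of $z^{t+1}$ is $M\sigma(z^t)$, by telescoping. Lemma 2 therefore gives
$$e_{t+1}^2\le\gamma^2e_t^2+\sum_{s=0}^t\frac{\Lambda^2}{N4^{t-s}}\mathbf E\|y^s\|^2\le\Big(\gamma^2+\frac{12\Lambda^2}N\Big)\rho^{2t}R^2,$$
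where we used $4\rho^2\ge2$. Since $12\Lambda^2/N\le1/(2\sqrt Q)\le(1-\gamma^2)/2$, the induction is complete. To conclude, use $\rho^2\le1-1/(2\sqrt Q)$ and the Lipschitz bound for $J$.

*Number of probes.* Let $U_t$ bound the number of variables needed to determine $z_i^0,\dots,z_i^t$, counting $i$ itself. Which variables these are depends only on the supports of the random matrices. We may take $U_0=1$ and
$$U_{t+1}=U_t+\sum_{s\le t}N4^{t-s}U_s.$$
If $U_s\le(N+5)^s$ for all $s\le t$, then
$$U_{t+1}\le(N+5)^t+\frac N{N+1}(N+5)^{t+1}\le(N+5)^{t+1}.\qquad∎$$

**Proof of the upper bound in Theorem 1.** Let $M_0$ attain $\Lambda_\delta$. Replacing it by $(M_0+M_0^T)/2$, we may assume that it is symmetric. Set $M:=(2M_0-I)/(1+2\delta)$. Then $\|M\|\le1$, $\|M-S\|\le4\delta$, and $\|M\|_{\rm abs}\le\Lambda:=1+2\Lambda_\delta$. For $t=\lceil4\sqrt Q\ln(2/\varepsilon)\rceil$, both error terms in Theorem 2 are at most $\varepsilon R/2$. Finally, $N+5\le30\sqrt Q\Lambda^2$. ∎

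## Appendix C. Locality in every network

**Proof of Corollary 2.** Let $\eta:=\varepsilon^2/56$ and $x^0:=A^+b$, and define
$$f_e(x):=c_ex+\frac\eta2x^2+\frac1{2\eta}\operatorname{dist}(x,[l_e,u_e])^2.$$
These costs are admissible with $\alpha=\eta$ and $\beta=2/\eta$. Feasibility gives $\|x^0\|\le\sqrt m$, and hence $R\le4\sqrt m/\eta^2$.

Let $\bar x$ be obtained by clipping $x^\star$ to the capacity intervals, and put $\Delta:=\|x^\star-\bar x\|$. Comparison with an optimum of the linear problem gives
$$c^Tx^\star+\frac{\Delta^2}{2\eta}\le\mathrm{OPT}+\frac{\eta m}2.$$
Also, $c^T(\bar x-x^\star)\le\sqrt m\,\Delta\le\eta m+\Delta^2/(4\eta)$. Therefore
$$c^T\bar x+\frac{\Delta^2}{4\eta}\le\mathrm{OPT}+\frac32\eta m.$$
As $\mathrm{OPT}-c^T\bar x\le2m$, we get $\Delta^2\le14\eta m=\varepsilon^2m/4$.

Apply (2) with $Q=2/\eta^2$ and accuracy $\varepsilon\eta^2/8$, and let each edge clip its output. Clipping is $1$-Lipschitz, so $\mathbf E\|\hat x-\bar x\|^2\le\varepsilon^2m/4$. Hence $\mathbf E\|\hat x-x^\star\|^2\le\varepsilon^2m$, and $\mathbf Ec^T\hat x\le c^T\bar x+\varepsilon m/2\le\mathrm{OPT}+\varepsilon m$. ∎

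**Proof of Theorem 5.** We use the normalization of Section 3.

*Splitting.* Let $\Lambda:=1+4\ln n$, so that $\|S\|_{\rm abs}\le\Lambda$ by Theorem 3. The vector $v:=\sum_{j\ge0}(|S|/2\Lambda)^j\mathbf 1$ satisfies
$$v\ge\mathbf 1,\qquad\|v\|\le2\sqrt m,\qquad|S|v\le2\Lambda v.$$
Give $H_e$ exactly $k_e:=\lceil v_e^2\rceil\le2v_e^2$ nodes. The total number of nodes is $\tilde m\le5m$. Define the isometry $(Uy)_i:=y_e/\sqrt{k_e}$ for $i\in H_e$, and let $\tilde S:=USU^T$. For $i\in H_e$,
$$\sum_j|\tilde S_{ij}|=\sum_{e'}|S_{ee'}|\sqrt{k_{e'}/k_e}\le3\Lambda=:L.$$

*Sparsifying.* We sample entries as in [1]. Let $\tau:=\delta^2/(3L\ln(8\tilde m))$. Independently for $i\le j$, keep the entry $\tilde S_{ij}=\tilde S_{ji}$ with probability $p_{ij}:=\min\{1,|\tilde S_{ij}|/\tau\}$, and divide it by $p_{ij}$ if it is kept. Call the result $B_0$.

The matrix $B_0-\tilde S$ is a sum of independent centered symmetric matrices of norm at most $\tau$. The sum of their expected squares is diagonal, with entries at most $\tau L$. Under these hypotheses, the matrix Bernstein inequality [21, Theorem 1.4] gives
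$$\mathbf P(\|B_0-\tilde S\|\ge\delta)\le2\tilde m\exp\Big(-\frac{\delta^2/2}{\tau L+\tau\delta/3}\Big)\le\frac14.$$
By the Chernoff bound, a given row has more than $2L/\tau$ nonzero entries with probability at most $e^{-L/(3\tau)}\le1/(8\tilde m)$.

Fix an outcome for which none of these bad events occurs, and let $H$ be the graph of the nonzero off-diagonal entries. Its degree is at most $2L/\tau\le C\delta^{-2}\ln^3n$. The matrix $B:=B_0/(1+\delta)$ satisfies $\|B\|\le1$ and $\|B-\tilde S\|\le2\delta$.

*Iterating.* For $i\in H_e$ put $\tilde\sigma_i(s):=\sigma_e(\sqrt{k_e}\,s)/\sqrt{k_e}$. Then $\tilde\sigma$ is $\gamma$-Lipschitz and $\tilde\sigma(Uz)=U\sigma(z)$. So $w^\star:=Uz_S$ is a fixed point of $\tilde S\tilde\sigma$. The algorithm is
$$w^0:=0,\qquad w^{t+1}:=B\tilde\sigma(w^t),\qquad\hat x_i^t:=J_e(\sqrt{k_e}\,w_i^t).$$
By Lemma 1, $\|w^\star\|\le R$ and $\|w^{t+1}-w^\star\|\le\gamma\|w^t-w^\star\|+2\delta R$. Thus $\|w^t-w^\star\|\le(\gamma^t+2\delta\sqrt Q)R$. The claim follows from $|\hat x_i^t-x_e^\star|\le\sqrt{k_e}\,|w_i^t-w_i^\star|$. ∎

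**Proof of Corollary 3.** Run this algorithm from the starting point $x^\star(b)+q$, with the costs $f_e(x)-f_e'(x^\star(b)_e)\,x$. Since $\nabla f(x^\star(b))$ is orthogonal to $\operatorname{Ker}(A)$, the optimum is $x^\star(b+Aq)$. Moreover, $R\le Q\|q\|$. After normalization, $\sigma_e(0)=J_e(0)=0$ for $e\notin Z$. Hence $w^t$ vanishes at distance more than $t$ from the nodes of $Z$, and each node of an edge $e\in Z'$ outputs $x^\star(b)_e$. Theorem 5 now gives the bound. ∎

## Appendix D. Lower bound

### D.1 Networks that compute

**Proof of Lemma 3.** The case $k=0$ is trivial. Assume the claim for $k$, and consider a tree of depth $2k+2$. Let a child of the root have label $(i',v')$. Its two children give copies of $D_k$ that carry the same flow $2^ki'$, so they can be joined in series, and their drops add up to $2^{k+1}v'$. Both children of the root have $v'=v$, so the two resulting networks can be joined in parallel. Their flows add up to $2^{k+1}i$. ∎

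**Proof of Lemma 5.** For $s=\pm1$, define finite subsets of $\mathbb R^2$ by $\Gamma_0^s:=\{s(1,-1)\}$ and
$$\Gamma_j^s:=\big(\Gamma_{j-1}^++sK^j(1,0)\big)\ \cup\ \big(\Gamma_{j-1}^--sK^j(0,1)\big).$$
As $K>4$, all coordinates in $\Gamma_j^s$ are at most $1+K+\dots+K^j\le2K^j$ in absolute value.

We claim that the line through any two distinct points of $\Gamma_j^s$ has slope in
$$\Big[\frac{K-4}{K+4},\frac{K+4}{K-4}\Big]=[Q^{-1/2},Q^{1/2}].$$
For two points in the same part of the union, this holds by induction. For points in different parts, the difference is $\pm K^j(1,1)$ plus a vector with coordinates at most $4K^{j-1}$ in absolute value, which gives the claim.

Let $g^s$ be the piecewise linear interpolation of $\Gamma_d^s$, continued with slope one. Its difference quotients lie in the required range, and $|g^s(0)|\le2K^d(1+\sqrt Q)\le4\sqrt QK^d$.

We construct the labeling from the top, so that a node of depth $2hj$ with value $s$ has its label in $\Gamma_j^s$. The root label is prescribed. Take a node of depth $2h(j-1)$ with label $p$, and let $w'$ be the values of its descendants $2h$ levels below. Label the nodes $u$ of this block by
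$$p+K^j\bar w'(u)\,(1,0)\quad\text{if }F(w')=+1,\qquad\qquad p-K^j\bar w'(u)\,(0,1)\quad\text{if }F(w')=-1.$$
By the properties of $\bar w'$ noted in Section 5, this labeling is balanced and agrees with $p$ at the top of the block. We have $p\in\Gamma_{j-1}^+$ in the first case and $p\in\Gamma_{j-1}^-$ in the second. In both cases, a bottom node with value $s$ receives a label in $\Gamma_j^s$. For $j=d$ these labels lie on the graph of $g^s$. ∎

### D.2 Proof of Lemma 4

Set
$$q:=\lfloor h^{1/5}/10\rfloor,\qquad\ell:=48q^2,\qquad r:=2q,$$
so that $q\ge1$ and $h\ge10^5q^5\ge8\ell^2(q+4)$. View a sign sequence as a walk that starts at zero. Let $\phi$ be the sign of the walk when it first reaches $\pm\ell$, or its sign at time $h$ if it never does. Since $h$ is odd, $\phi$ is well defined, and it is an odd function.

Fix a deterministic decision tree of depth at most $q$. We couple two uniform signings so that, with probability more than $5/6$, the decision tree follows the same path on $\phi\circ a$ for the first signing and on $\phi\circ b$ for the second. Its acceptance probabilities under the two input distributions then differ by less than $1/6$, and by averaging the same holds for randomized algorithms. An algorithm with error $1/3$ needs a difference of at least $1/3$. So $\mathsf C_{1/3}(F)\ge q+1$, which proves the lemma.

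A uniform signing consists of one independent fair bit at each internal node, which determines the signs of its two children.

*An auxiliary input.* Draw the first signing, and let $X^\omega$ be the walk with steps $a(\omega)$. Let $w^0(\omega)$ be the sign of $X^\omega$ when it first reaches $\pm(\ell-r)$, or $+1$ if it never does. Run the decision tree on $w^0$. Call a leaf $\omega$ *good* if $X^\omega$ reaches $\pm(\ell-r)$, first doing so at $s(\ell-r)$, and afterwards reaches $s(\ell+r)$ by time $h$ without visiting zero in between. A queried leaf can fail to be good in only two ways.

First, its walk may stay in $(-\ell-r,\ell+r)$ until time $h$. From any starting point, the mean exit time of this interval is at most $4\ell^2$. So a walk survives $8\ell^2$ steps with probability at most $1/2$, and a fixed leaf fails in this way with probability at most $2^{-q-4}$. Fewer than $2^q$ leaves occur as queries anywhere in the decision tree. The total probability is thus at most $1/16$.

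Second, after reaching $s(\ell-r)$ the walk may visit zero before $s(\ell+r)$. Expose the signing from the root downward, stopping along each path when the walk first reaches $\pm(\ell-r)$. The exposed bits determine $w^0$, and hence the queried leaves. The unexposed bits remain independent and fair. By the gambler's ruin formula, each queried leaf fails in this way with conditional probability at most $2r/(\ell+r)$. The total is at most $2rq/\ell=1/12$.

So all queried leaves are good with probability more than $5/6$.

If $\omega$ is good, every walk that stays within distance $r$ of $X^\omega$ has $\phi$-value $s=w^0(\omega)$. Indeed, such a walk stays in $(-\ell,\ell)$ before $X^\omega$ reaches $s(\ell-r)$. It cannot reach $-s\ell$ while $sX^\omega>0$. And it has reached $s\ell$ by the time $X^\omega$ reaches $s(\ell+r)$.

*The second signing.* Replay the run on $w^0$, now exposing the first signing only along each queried path, from the top. These bits determine the answers. Whenever the current path visits a series node $u$ for the first time, define the bit of the second signing at $u$ as follows.

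- If the parent of $u$ is also being visited for the first time, choose the bit so that the second sign of the next node on the path equals the first sign of $u$.
- Otherwise, toss a fresh coin.

The current path is determined by the earlier answers. In the first case, the first sign of $u$ comes from a newly exposed bit. So each bit that we define is fair, given all the bits defined before it and given its position. Fill in the remaining bits with fresh coins. The second signing is then uniform.

Consider the subtree spanned by the queried paths, and a parallel node followed by a series node on one of these paths. If the subtree branches at neither node, then all queries through the parallel node take the same two steps as the first such query. The corresponding step of $b$ in the second signing therefore equals the step of $a$ in the first. The subtree has at most $q-1$ branching nodes. Hence, for every queried leaf, the two walks differ by at most $2(q-1)\le r$ at all times.

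When all queried leaves are good, the three inputs $w^0$, $\phi\circ a$ and $\phi\circ b$ agree on them. The decision tree then follows the same path on all three. ∎

### D.3 Proof of the lower bound in Theorem 4

We use [7, Corollary 1]: there is a universal $c_0>0$ such that, for all partial Boolean functions $G$ and $F$,
$$\mathsf C_{1/3}(G\circ F)\ge c_0\,\mathsf C_{4/9}(G)\sqrt{\mathsf C_{1/3}(F)}.$$
Here $G\circ F$ applies $F$ to disjoint blocks and $G$ to the results, and it is defined when all these inputs are valid. Majority voting gives $\mathsf C_{1/3}(G)\le C\,\mathsf C_{4/9}(G)$. Since $F_d=F_{d-1}\circ F$, with $F_0$ the identity on one bit, Lemma 4 yields a universal $c_1>0$ with
$$\mathsf C_{1/3}(F_d)\ge(c_1h)^{d/10}.\tag{5}$$

Fix $Q>1$, and normalize so that $\alpha=Q^{-1/2}$ and $\beta=Q^{1/2}$. Let $d\ge1$ and an odd $h\ge10^5$ satisfy
$$K^d\le\frac1{16Q\varepsilon},\qquad2^h\ge32\sqrt Q\,K.\tag{6}$$
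Put $k:=hd$ and $\mu:=4^k$.

*The network.* Take two copies of $D_k$, and identify the sink of each with the source of the other. Given a valid input $w$ of $F_d$, give the edge $\omega$ of the first copy a cost with derivative $g^{w(\omega)}$. Give every edge of the second copy the cost $x^2/2$.

Let $s:=F_d(w)$. Label the first copy as in Lemma 5, and give the second the constant label $(s,s)$. By Lemma 3, both copies carry the flow $2^ks$, and their potential drops are $-2^ks$ and $2^ks$. We obtain a circulation $x$ whose marginal costs are potential differences. It satisfies $|x_e|\le2K^d$ everywhere, and $x_e=s$ on the second copy.

*Reducing the degree.* This network is planar. Replace each vertex by a path with one vertex for each incident edge, in the planar cyclic order. This creates fewer than $4\mu$ *connector* edges, and we give them the cost $x^2/2$. Subdivide each original edge into $\mu^3$ edges, each with the original cost. The new network is planar, has maximum degree three, and has at most $\mu^5$ vertices. It does not depend on $w$. We take $x^0=0$.

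The circulation $x$ extends to a circulation $x'$, with flow at most $4\mu K^d$ in absolute value on each connector. Let $y$ equal $\nabla f(x')$ on the subdivided edges and zero on the connectors. Multiplying the old potential by $\mu^3$ shows that $y\in\operatorname{Im}(A^T)$. Both $y$ and $\nabla f(x^\star)$ are orthogonal to $x'-x^\star$, so strong convexity gives
$$\alpha\|x'-x^\star\|^2\le\langle\nabla f(x')-y,\ x'-x^\star\rangle.$$
By (6) and Lemma 5,
$$\|x'-x^\star\|\le8\sqrt Q\,\mu^{3/2}K^d\le\frac{\mu^2}4,\qquad\varepsilon R\le4\varepsilon QK^d\mu^2\le\frac{\mu^2}4.$$

*The reduction.* A $T$-probe algorithm of accuracy $\varepsilon$ therefore satisfies $\mathbf E\|\hat x-x'\|^2\le\mu^4/4$. The second copy has $\mu^4$ subdivided edges, and $x'_e=s$ on each of them. Choose one of these edges uniformly, run its procedure, and output the sign of $\hat x_e$. By Markov's inequality, the output is $s$ with probability at least $3/4$. Each probe can be answered with at most one query to $w$. By (5),
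$$T\ge(c_1h)^{d/10}.$$

*Choice of parameters.* Take $d:=\lfloor\ln(1/(16Q\varepsilon))/\ln K\rfloor$. For $\varepsilon\le\varepsilon_0(Q)$ we have $d\ge1$ and
$$c_2\ln(1/\varepsilon)\le d\le\ln(1/\varepsilon),$$
with $c_2=c_2(Q)>0$.

At least one probe is always needed, because the output must depend on $x^0$. So (3) is trivial unless $\ln n\ge c^{-1}\ln(1/\varepsilon)$. In that case, let $h$ be the largest odd integer with $4^{5hd}\le n$. If $c=c(Q)$ is small enough, then $h$ exists, $h\ge10^5$, condition (6) holds, and $h\ge(\ln n)/(21d)$. The network has at most $n$ vertices, and
$$T\ge\Big(\frac{c_1\ln n}{21\ln(1/\varepsilon)}\Big)^{d/10}.$$
This implies (3) once $c\le\min\{c_1/21,\ c_2/10\}$. The last assertion of Theorem 4 follows from (2) and (3), since $\ln n/\ln(1/\varepsilon)\ge(\ln n)^{1-\theta}$ in the stated range. ∎
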